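\documentclass[twocolumn]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}

\title{A One-Inequality Proof of the Mai--Sinha Minimax Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Problems that mix discrete and continuous decisions can become much easier once a maximum over a finite set is exchanged with a minimum over a convex set. Mai and Sinha proved that the exchange is exact for finitely many continuous convex functions with compact sub-level sets, provided that a single function is largest at each minimizer of their maximum. We derive their theorem from one convexity inequality at one weighted average. Compactness serves only to make the minima exist. The proof does not use continuity, and it needs uniqueness at just one minimizer. A separate short argument shows that, if continuity and uniqueness at every minimizer are kept, convexity can be replaced by connectedness of the compact sub-level sets.
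\end{abstract}

\section{Introduction}

A planner who must choose which facilities to open, and also how to protect them, faces a discrete and a continuous problem at once. Mai and Sinha~\cite{MS} study such a problem for vaccination centers. Dualizing the resource constraints leaves a maximum over sets of centers followed by a minimum over multipliers, and their fast heuristic reverses these two operations. Their main general result, Theorem~3 of~\cite{MS}, gives conditions under which the reversal preserves the value. That theorem is the subject of this note.

The \emph{first contribution} is a simpler proof. The original argument combines two facts about a small move away from a minimax point: continuity keeps the discrete maximizer fixed, and convexity lowers its value. We apply convexity to all the functions at once, and the first fact is then no longer needed. What remains is the observation that if the largest of finitely many numbers is nonnegative, and all but one are negative, then the remaining one is nonnegative.

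The \emph{second contribution} is an independent proof that uses continuity and connectedness and never invokes the convexity inequality. Either half of the hypothesis ``continuous and convex'' can therefore be dropped, as long as the other hypotheses stay.

In summary, for finitely many functions with compact sub-level sets in a Euclidean space, we prove the minimax equality in two cases:
\begin{enumerate}
\item The functions are convex, and the maximizer is unique at \emph{some} minimax point (Theorem~\ref{thm:main}).
\item The functions are continuous with connected sub-level sets, and the maximizer is unique at \emph{every} minimax point (Theorem~\ref{thm:conn}).
\end{enumerate}
Each case contains the whole of the Mai--Sinha theorem. The first is the proof we put forward as the simplest, and it does not depend on the second.

\subsection{Related Work}

\textbf{Arguments along a Segment.}
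The closest work is~\cite{MS}; our comparisons refer to its arXiv version. Testing a minimax point against its convex combinations with another point is much older, and we do not claim that idea. It goes back at least to Shiffman's proof of the minimax theorem~\cite{Shiffman}, which we know in its textbook form~\cite[Ch.~VI]{ET}; see~\cite[Theorem~3.12]{CHS} for a recent use. The same device shows that a local minimum of a convex function is global~\cite[\S4.2.2]{BV}. Our proof is a finite form of it, in which one large weight does the work of a neighborhood or a limit. Section~\ref{sec:compare} compares these arguments.

\textbf{Uniqueness in Place of Concavity.}
Ricceri~\cite[Theorems~1.1 and~1.2]{Ricceri} obtains minimax equalities without concavity in the maximizing variable. In our sign convention he treats both the convex case and the continuous quasi-convex case, as we do. He allows infinitely many functions, but requires a unique maximizer at every point of the domain. Here uniqueness is available only at minimax points.

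\textbf{Topological Minimax Theorems.}
The use of connectedness in minimax theory began with Wu~\cite{Wu}; Simons~\cite{Simons} reviews the history. Section~\ref{sec:conn} borrows the standard open-and-closed argument of that literature.

\section{Problem Formulation}

\textbf{Notation.}
Throughout, $X$ is a nonempty finite set, $Y$ is a nonempty subset of a Euclidean space, and $f:X\times Y\to\mathbb{R}$. Put
\[
g(y)=\max_{x\in X}f(x,y).
\]
A \emph{minimax point} is a minimizer of $g$ on $Y$. A \emph{maximizer at $y$} is an $x\in X$ with $f(x,y)=g(y)$. The \emph{sub-level sets} of $h:Y\to\mathbb{R}$ are the sets $\{y\in Y: h(y)\le b\}$ for $b\in\mathbb{R}$. The goal is
\begin{equation}\label{eq:goal}
\min_{y\in Y}\max_{x\in X}f(x,y)=\max_{x\in X}\min_{y\in Y}f(x,y),
\end{equation}
with all minima attained.

\textbf{The result to be proved.}
In this notation, Theorem~3 of~\cite{MS} reads as follows.

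\begin{theorem}[Mai and Sinha]\label{thm:ms}
Equality~\eqref{eq:goal} holds under the following conditions:
\begin{itemize}
\item $Y$ is convex.
\item Each $f(x,\cdot)$ is continuous and convex.
\item Each $f(x,\cdot)$ has compact convex sub-level sets.
\item At every minimax point the maximizer is unique.
\end{itemize}
\end{theorem}

When $Y$ is compact, the third condition follows from the second, as noted in~\cite{MS}.

\section{Minimax Equality via One Weighted Average}

We prove a statement with weaker hypotheses, from which Theorem~\ref{thm:ms} is immediate.

\begin{theorem}\label{thm:main}
Suppose that:
\begin{itemize}
\item $Y$ is convex and each $f(x,\cdot)$ is convex.
\item Each $f(x,\cdot)$ has compact sub-level sets.
\end{itemize}
Then a minimax point exists. If the maximizer is unique at some minimax point, then~\eqref{eq:goal} holds.
\end{theorem}

\begin{proof}
A function on $Y$ with compact sub-level sets attains its minimum, since its nonempty sub-level sets are nested and so have a common point. This covers each $f(x,\cdot)$. It also covers $g$, whose sub-level sets are intersections of those of the $f(x,\cdot)$.

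Let $y^*$ be a minimax point with unique maximizer $x^*$, and subtract the constant $g(y^*)$ from $f$. Then $g\ge0$, $f(x^*,y^*)=0$, and $f(x,y^*)<0$ for $x\ne x^*$.

For any $y\in Y$ and $n\ge0$, convexity gives
\begin{multline}\label{eq:key}
\max_{x\in X}\big[\,n f(x,y^*)+f(x,y)\,\big]\\
\ge (n+1)\,g\Big(\frac{ny^*+y}{n+1}\Big)\ge0 .
\end{multline}
Given $y$, take $n$ so large that the bracket is negative for each of the finitely many $x\ne x^*$. Then the bracket for $x^*$ must be nonnegative, and that bracket equals $f(x^*,y)$.

Hence $\min_y f(x^*,y)=0$, while $\min_y f(x,y)\le f(x,y^*)<0$ for $x\neq x^*$. Both sides of~\eqref{eq:goal} are therefore $0$.
\end{proof}

The proof also identifies $x^*$ as the only solution of the outer maximization on the right of~\eqref{eq:goal}. Topology enters only in the first paragraph. If a minimax point with a unique maximizer is given, the rest is valid for a convex subset of any real vector space, with infima in place of the inner minima.

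The example in Figure~1(a) of~\cite{MS} shows why uniqueness matters. Take $Y=\mathbb{R}$, $f(1,y)=y^2$ and $f(2,y)=\frac12+(y-1)^2$. The functions tie at $y^*=\frac34$, so after normalization neither bracket in~\eqref{eq:key} depends on $n$, and neither can be driven below zero. Before normalization, the two sides of~\eqref{eq:goal} are $\frac9{16}$ and $\frac12$.

\subsection{Comparison to Earlier Proofs}\label{sec:compare}

All three arguments below establish the same intermediate fact as ours, that $y^*$ minimizes $f(x^*,\cdot)$.

\textbf{The original proof.}
Mai and Sinha assume the contrary and move from $y^*$ toward a minimizer of $f(x^*,\cdot)$. They fix a margin $\delta$ between $x^*$ and its competitors, and a threshold $\epsilon_0$ below which they derive strict descent. They then shrink the step until no function changes by as much as $\delta/2$. A chain of three inequalities shows that $x^*$ is still the maximizer, which gives the contradiction. Inequality~\eqref{eq:key} and the choice of $n$ replace all of these steps.

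\textbf{Localization.}
The shortest other route we know condenses that proof into two standard facts. First, continuity gives $g=f(x^*,\cdot)$ near $y^*$, so $y^*$ is a local minimizer of $f(x^*,\cdot)$. Second, a local minimizer of a convex function is global. The proof of the second fact already consists of choosing a weight and writing the convexity inequality. Our argument does only that much, and omits the first fact altogether. Under the hypotheses of Theorem~\ref{thm:main}, the identity $g=f(x^*,\cdot)$ can even fail on every neighborhood of $y^*$ (Appendix~\ref{app:local}).

\textbf{Shiffman's argument.}
In its textbook form, this argument selects a maximizer $x_t$ at each point $(1-t)y^*+ty$ and uses convexity to get $f(x_t,y)\ge g(y^*)$. It then extracts a convergent subsequence as $t\to0$, identifies the limit as $x^*$, and passes to the limit. Our proof uses the same convexity estimate at a single point, with no sequence of maximizers and no limit to identify.

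\section{Connectedness Approach}\label{sec:conn}

Theorem~\ref{thm:main} discards continuity. We now keep it and discard convexity instead. Convex sets are connected, so the next result also contains Theorem~\ref{thm:ms}.

\begin{theorem}\label{thm:conn}
Equality~\eqref{eq:goal} holds under the following conditions:
\begin{itemize}
\item Each $f(x,\cdot)$ is continuous.
\item Each $f(x,\cdot)$ has compact sub-level sets, and the nonempty ones are connected.
\item At every minimax point the maximizer is unique.
\end{itemize}
\end{theorem}

\begin{proof}
As in the proof of Theorem~\ref{thm:main}, the minima exist, and we choose $y^*,x^*$ and normalize so that $g(y^*)=0$. It again suffices to show that $f(x^*,\cdot)\ge0$. Let $C=\{y: f(x^*,y)\le0\}$. We claim that
\begin{multline*}
\{y\in C: f(x,y)<0\text{ for all }x\ne x^*\}\\
=\{y\in C: f(x^*,y)=g(y)=0\}.
\end{multline*}
The inclusion $\subseteq$ holds because $g\ge0$. The inclusion $\supseteq$ is uniqueness at the minimax point $y$.

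By continuity and the finiteness of $X$, the first set is open in $C$ and the second is closed in $C$. They contain $y^*$ and $C$ is connected, so they equal $C$. Thus $f(x^*,\cdot)$ vanishes on $C$, and is nowhere negative.
\end{proof}

Appendix~\ref{app:limits} shows that continuity and convexity cannot both be dropped, and that ``every'' cannot be weakened to ``some'' in Theorem~\ref{thm:conn}.

\section{Conclusion}

The minimax equality of Mai and Sinha follows from the existence of minimizers and the single inequality~\eqref{eq:key}. For finitely many convex functions with compact sub-level sets, one minimax point with a unique maximizer is enough to justify exchanging max and min, and continuity need not be checked.

\appendix
\section{Details of the Examples}

In each example $X=\{1,2\}$. None of them is needed for the proofs above.

\subsection{Failure of Localization}\label{app:local}

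Let $Y=\{(a,b):a^2\le b\le1\}$ and
\[
h(a,b)=\sup_{t\in\mathbb{R}}\,(2ta-t^2b).
\]
Thus $h=a^2/b$ for $b>0$, and $h(0,0)=0$. As a supremum of linear functions on a compact convex set, $h$ is convex with compact sub-level sets. Put $f(1,(a,b))=b$ and $f(2,\cdot)=2h-1$.

The only minimax point is the origin, where $1$ is the unique maximizer, so Theorem~\ref{thm:main} applies. At the points $(a,a^2)$ with $0<a<1$, however, the two values are $a^2$ and $1$. Hence $g\ne f(1,\cdot)$ at points arbitrarily close to the origin.

\subsection{Limits of the Hypotheses}\label{app:limits}

\textbf{Neither continuous nor convex.}
This is Example~1.1 of Ricceri~\cite{Ricceri} with the signs reversed. On $Y=[0,1]$ let $f(1,y)=-y$. Let $f(2,0)=-1$ and $f(2,y)=y$ for $y>0$. All sub-level sets are compact and convex, and the maximizer is unique at every point. Yet $g(y)=y$ has minimum $0$, while both functions have minimum $-1$.

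\textbf{Uniqueness at only some minimax points.}
On $Y=[0,2]$ let $f(1,y)=\min\{0,1-y\}$ and $f(2,y)=y-1$. Both functions are continuous and monotone, so their sub-level sets are compact and convex. The minimax points form the interval $[0,1]$, and the maximizer is unique at all of them except $y=1$. Again $g$ has minimum $0$, while both functions have minimum $-1$.

\end{document}
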